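# A short proof of the sensitivity bound for restless bandits with uncertain arm models

Claude

*Autonomous unpublished manuscript*

**Abstract**
Heuristic policies for restless multi-armed bandits are usually computed from inexact models of the arms. Sinha and Mahajan (2025) bounded the resulting increase in the suboptimality gap in terms of the errors of the individual arms. Their proof uses six lemmas and a proposition containing two contraction estimates. In this paper, we derive their theorem from one telescoping sum along a trajectory of the true system, in which each term is the error of one arm at one time. The proof is self-contained. It uses no contraction estimate, no optimality equation for the true model, and no distance between the joint transition kernels. It gives the theorem with its coefficient 3 replaced by 1, and a two-armed example attains the resulting bound.

**Keywords** Restless multi-armed bandits · Model mismatch · Certainty equivalence · Integral probability metrics · Telescoping sums

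## 1 Introduction

A restless multi-armed bandit (RMAB) consists of $n$ controlled Markov processes, called arms, that compete for a limited number of activations (Whittle, 1988). Finding an optimal policy is PSPACE-hard (Papadimitriou & Tsitsiklis, 1999), so applications rely on heuristics such as the Whittle index policy. The heuristic is typically computed from estimated or discretized arms and then deployed on the real ones.

For general Markov decision processes (MDPs), the cost of planning with a wrong model has been studied at least since Whitt (1978). Later treatments include Ávila Pires and Szepesvári (2016) and Bozkurt et al. (2024), both based on contraction of Bellman operators. For a fixed policy, the corresponding estimate is the simulation lemma (Kearns & Singh, 2002; Lobel & Parr, 2024). Wu et al. (2026) analyze particular plug-in policies for finite weakly coupled MDPs under the average reward criterion.

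For discounted RMABs, Sinha and Mahajan (2025, Theorem 1) proved a bound that covers every heuristic, allows state aggregation, and measures the model error arm by arm. Theirs is the only proof of this result that we know of. It converts the errors of the arms into an error between two joint MDPs and then compares the fixed points of their Bellman equations. This leads to a question: *can the bound be read off directly from the errors of the arms?*

We show that it can, by using two familiar devices together. The first is exchanging independent variables one at a time. It goes back to Lindeberg (1922) and underlies the product-measure inequalities of Osband and Van Roy (2014, Lemma 1) and Sinha and Mahajan (2025, Lemma 6). The second is telescoping a value function along a trajectory (Kakade & Langford, 2002; Luo et al., 2019, Lemma 4.3). The version closest to ours is the finite-horizon extended value difference lemma of Cai et al. (2020, Lemma 4.2) and Efroni et al. (2020, Lemma 1). Neither device is new here, and none of these results is assumed in the proof.

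This paper makes two contributions.

1. We prove the theorem of Sinha and Mahajan, for both action-value and value functions, from a single short lemma.
2. We obtain the theorem with a smaller constant and show that this constant is optimal.

Section 2 states the result and compares the proof with earlier arguments. Section 3 gives an example in which equality holds. Section 4 contains the proof, and Sect. 5 concludes.

### 1.1 Notation used

Superscripts index arms, subscripts index time, and $[n]=\{1,\dots,n\}$. For a real function $f$, we write $\|f\|_\infty=\sup|f|$ and $\operatorname{span}(f)=\sup f-\inf f$, and $\operatorname{Lip}(f)$ is its Lipschitz constant. All functions, kernels and policies are measurable, and $\inf\emptyset=\infty$.

## 2 Problem formulation and main results

### 2.1 Restless multi-armed bandits

Arm $i\in[n]$ has a measurable state space $\mathsf S^i$, actions $\{0,1\}$, a transition kernel $p^i$, and a bounded reward $r^i$. The joint state lies in $\mathsf S=\prod_i\mathsf S^i$, and the joint action lies in $\mathsf A(m)=\{a\in\{0,1\}^n:\sum_i a^i\le m\}$. Given the past, the arms move independently, with $S^i_{t+1}\sim p^i(\cdot\mid S^i_t,A^i_t)$. The joint reward is $r(s,a)=\sum_i r^i(s^i,a^i)$.

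For a discount factor $\gamma\in(0,1)$ and a policy $\pi:\mathsf S\to\mathsf A(m)$, let

$$
Q^\pi(s,a)=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t r(S_t,A_t)\Bigm| S_0=s,\ A_0=a\Big],\qquad V^\pi(s)=Q^\pi(s,\pi(s)).
$$

Splitting off the term $t=0$ gives

$$
Q^\pi(s,a)=r(s,a)+\gamma\,\mathbb E[V^\pi(S_1)\mid S_0=s,\ A_0=a]. \tag{1}
$$

A policy $\pi^*$ is optimal if $V^{\pi^*}\ge V^\pi$ for every $\pi$. By (1), it then also satisfies $Q^{\pi^*}\ge Q^\pi$. Moreover, changing its first action cannot help:

$$
Q^{\pi^*}(s,a)\le V^{\pi^*}(s)\quad\text{for all } s,a. \tag{2}
$$

Appendix A recalls the short proof of this textbook fact.

### 2.2 Problem formulation: model mismatch in RMAB

Consider a second RMAB with the same $n$, $m$ and $\gamma$, whose quantities carry hats. Maps $\phi^i:\mathsf S^i\to\hat{\mathsf S}^i$ relate the two models, and $\phi(s)=(\phi^1(s^1),\dots,\phi^n(s^n))$.

**Definition 1** For a class $\mathfrak F$ of bounded functions, the integral probability metric (IPM) (Müller, 1997) and the Minkowski functional are

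$$
d_{\mathfrak F}(\nu,\nu')=\sup_{f\in\mathfrak F}\Big|\int f\,d\nu-\int f\,d\nu'\Big|,\qquad
\rho_{\mathfrak F}(f)=\inf\{c>0: f/c\in\mathfrak F\}.
$$

The theorem involves a class $\mathfrak F$ on $\hat{\mathsf S}$ and a counterpart $\mathfrak F^i$ on each $\hat{\mathsf S}^i$. The statement of Sinha and Mahajan uses one symbol for all of them, so we make the link explicit. An *$i$-section* of a function on $\hat{\mathsf S}$ is obtained by freezing every coordinate except the $i$-th. The link is:

$$
\text{every $i$-section of a member of $\mathfrak F$ belongs to $\mathfrak F^i$.} \tag{3}
$$

This holds in both cases for which they prove the theorem (see their Lemma 3).

- **Total variation.** The class on each space is $\{f:\frac12\operatorname{span}(f)\le1\}$. Freezing coordinates does not increase the span.
- **Wasserstein distance.** The class on each space is $\{f:\operatorname{Lip}(f)\le1\}$, and the metric on $\hat{\mathsf S}$ is any $\ell_q$ combination of the metrics $\hat d^i$ of the arms. Points $x,y$ that differ only in coordinate $i$ are at distance $\hat d^i(x^i,y^i)$, so freezing coordinates does not increase the Lipschitz constant.

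Any other class $\mathfrak F$ is covered by taking $\mathfrak F^i$ to be its set of $i$-sections. Some link between the classes is necessary (Remark 1).

**Approximation setup** For each $i\in[n]$, there are constants $\varepsilon^i,\delta^i>0$ such that, for all $s^i$ and $a^i$,

$$
\big|r^i(s^i,a^i)-\hat r^i(\phi^i(s^i),a^i)\big|\le\varepsilon^i,\qquad
d_{\mathfrak F^i}\big(\tilde p^i(\cdot\mid s^i,a^i),\,\hat p^i(\cdot\mid\phi^i(s^i),a^i)\big)\le\delta^i. \tag{4}
$$

Here $\tilde p^i(\cdot\mid s^i,a^i)$ is the law of $\phi^i(U)$ when $U\sim p^i(\cdot\mid s^i,a^i)$. The policies $\pi^*$ and $\hat\pi^*$ are optimal for the true and the approximate model, respectively. The heuristic is an arbitrary policy $\hat\mu:\hat{\mathsf S}\to\mathsf A(m)$, deployed in the true model as $\hat\mu\circ\phi$.

### 2.3 Main result

Put $\varepsilon=\sum_i\varepsilon^i$ and $\delta=\sum_i\delta^i$. To a policy $\hat\pi$ of the approximate model, associate

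$$
\beta^{\hat\pi}_{\mathfrak F}=\frac{\varepsilon+\gamma\delta\,\rho_{\mathfrak F}(\hat V^{\hat\pi})}{1-\gamma}.
$$

**Theorem 1** *In the setup of Sect. 2.2, every heuristic $\hat\mu$ satisfies*

$$
\|Q^{\pi^*}-Q^{\hat\mu\circ\phi}\|_\infty-\|\hat Q^{\hat\pi^*}-\hat Q^{\hat\mu}\|_\infty\le\beta^{\hat\pi^*}_{\mathfrak F}+\beta^{\hat\mu}_{\mathfrak F} \tag{5}
$$

*and*

$$
\|V^{\pi^*}-V^{\hat\mu\circ\phi}\|_\infty-\|\hat V^{\hat\pi^*}-\hat V^{\hat\mu}\|_\infty\le\beta^{\hat\pi^*}_{\mathfrak F}+\beta^{\hat\mu}_{\mathfrak F}. \tag{6}
$$

We prove this in Sect. 4. Theorem 1 of Sinha and Mahajan (2025) follows at once, since it asserts the same two inequalities with the larger right-hand side $3\beta^{\hat\pi^*}_{\mathfrak F}+\beta^{\hat\mu}_{\mathfrak F}$.

### 2.4 Discussion of the results

#### 2.4.1 Comparison with earlier arguments

The original proof has four stages.

1. It bounds the IPM between the joint kernels, using identities for image measures and an induction on $n$ (their Lemmas 1–3 and 5–7).
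2. It compares the values of a fixed policy in the two models by a contraction estimate (their (23)).
3. It compares the two optimal values by a second contraction estimate, using the optimality equations of both models (their (24)).
4. It joins these estimates by triangle inequalities that pass through the policy $\hat\pi^*\circ\phi$.

The shortest variant that we can assemble from existing model approximation bounds trims stage 4 and keeps the other three. For instance, when the models share a state space, stages 2 and 3 correspond to Lemmas 2 and 3 of Bozkurt et al. (2024). This variant already gives the coefficient 1, through a three-term triangle inequality applied to (23) and (24) of Sinha and Mahajan. The better constant is therefore a by-product, and our main contribution is the shorter argument.

In our proof, stage 3 disappears. A suboptimality gap is nonnegative, so only an upper bound on the true optimal value is needed. That bound comes from the same sum that evaluates the heuristic, by discarding terms whose sign is given by (2). Of stage 1, only the exchange of coordinates remains, and it produces the terms of that sum. Stage 2 becomes a geometric series, and stage 4 becomes a subtraction.

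#### 2.4.2 The dependence on IPM

The proof uses $\hat V^{\hat\pi}$ in the IPM only through its sections. Hence $\delta\rho_{\mathfrak F}(\hat V^{\hat\pi})$ may be replaced by $\sum_i\delta^i\rho^i$, where $\rho^i$ is the supremum of $\rho_{\mathfrak F^i}$ over the $i$-sections of $\hat V^{\hat\pi}$. In this form, each arm may have its own IPM and no joint class is needed.

## 3 An illustrative example

Take $n=2$ and $m=1$. All arms have state space $\{0,1\}$, and $\phi$ is the identity. Use the Wasserstein distance, with metric $|x^i-y^i|$ on each arm and the sum of these on the joint space. The approximate arms are

$$
\hat r^i(s^i,a^i)=\tfrac14+\tfrac12 s^i,\qquad \hat p^i(1\mid s^i,a^i)=\tfrac12 .
$$

Actions have no effect in this model, so every policy is optimal, with value

$$
\hat V(s)=\frac{1+s^1+s^2}{2}+\frac{\gamma}{1-\gamma}.
$$

Since $\operatorname{Lip}(\hat V)=\frac12$, every policy has $\beta^{\hat\pi}_{\mathfrak F}=\beta:=(\varepsilon+\gamma\delta/2)/(1-\gamma)$. Let $\hat\mu\equiv(1,0)$. This is the Whittle index policy with ties resolved in favor of arm 1.

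Fix $\varepsilon^i\in(0,\frac14]$ and $\delta^i\in(0,\frac12]$, and put $\sigma^1(a^1)=1-2a^1$ and $\sigma^2(a^2)=2a^2-1$. The true arms are

$$
r^i(s^i,a^i)=\tfrac14+\tfrac12s^i+\sigma^i(a^i)\varepsilon^i,\qquad p^i(1\mid s^i,a^i)=\tfrac12+\sigma^i(a^i)\delta^i .
$$

They satisfy (4) and have rewards in $[0,1]$. An action shifts the current reward of arm $i$ by $\pm\varepsilon^i$ and its next expected reward by $\pm\delta^i/2$. Therefore

$$
V^\pi(s)=\hat V(s)+\sum_{t\ge0}\gamma^t\sum_{i=1}^2\mathbb E^\pi[\sigma^i(A^i_t)]\big(\varepsilon^i+\tfrac12\gamma\delta^i\big).
$$

Both signs are $+1$ under the action $(0,1)$, and both are $-1$ under $(1,0)$. Thus $V^{\pi^*}=\hat V+\beta$ and $V^{\hat\mu\circ\phi}=\hat V-\beta$, so (6) holds with equality. By (1), the left-hand side of (5) equals $2\gamma\beta$. Since $\gamma$ may be arbitrarily close to 1, neither coefficient in (5) or (6) can be replaced by a smaller absolute constant.

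**Remark 1** Keep the classes $\mathfrak F^i$ of this example, but let $\mathfrak F=\{f:\|f\|_\infty\le K\}$. As $K\to\infty$, the quantity $3\beta^{\hat\pi^*}_{\mathfrak F}+\beta^{\hat\mu}_{\mathfrak F}$ tends to $4\varepsilon/(1-\gamma)$. This is less than the actual gap $(2\varepsilon+\gamma\delta)/(1-\gamma)$ whenever $\gamma\delta>2\varepsilon$. So the original theorem also requires a link such as (3).

## 4 Proof of main result

### 4.1 Roadmap of the proof

We run the true system and score its trajectory with a value function of the approximate model. At each time, we exchange the approximate arms for the true ones, one by one. Adding up the costs of these exchanges gives Lemma 1. The theorem follows by inspecting the sign of the remaining sum.

### 4.2 A preliminary result

**Lemma 1** *Let $\pi$ and $\hat\pi$ be any policies of the true and the approximate model, respectively. Run the true model under $\pi$ from $(S_0,A_0)=(s,a)$, and put $X_t=\phi(S_t)$. Then*

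$$
\Big|\,Q^\pi(s,a)-\hat Q^{\hat\pi}(\phi(s),a)+\sum_{t\ge1}\gamma^t\,\mathbb E\big[\hat V^{\hat\pi}(X_t)-\hat Q^{\hat\pi}(X_t,A_t)\big]\Big|\le\beta^{\hat\pi}_{\mathfrak F}. \tag{7}
$$

**Proof** Write $\hat V=\hat V^{\hat\pi}$ and $\hat Q=\hat Q^{\hat\pi}$. Take $c>0$ with $\hat V/c\in\mathfrak F$. If there is no such $c$, the bound is infinite.

Fix $t$, and let $\mathbb E_t$ denote expectation given $(S_t,A_t)$. Given $(S_t,A_t)$, draw $Y^i\sim\hat p^i(\cdot\mid X^i_t,A^i_t)$ for $i\in[n]$, independently of each other and of $X_{t+1}$. Let

$$
Z^{(i)}=(X^1_{t+1},\dots,X^i_{t+1},Y^{i+1},\dots,Y^n),
$$

so that $Z^{(0)}=Y$ and $Z^{(n)}=X_{t+1}$. By (1) in the approximate model, $\hat Q(X_t,A_t)=\hat r(X_t,A_t)+\gamma\,\mathbb E_t[\hat V(Y)]$. Hence

$$
\begin{aligned}
&\mathbb E_t\big[r(S_t,A_t)+\gamma\hat V(X_{t+1})-\hat Q(X_t,A_t)\big]\\
&\qquad=\sum_{i\in[n]}\Big(r^i(S^i_t,A^i_t)-\hat r^i(X^i_t,A^i_t)+\gamma\,\mathbb E_t\big[\hat V(Z^{(i)})-\hat V(Z^{(i-1)})\big]\Big).
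\end{aligned} \tag{8}
$$

The vectors $Z^{(i)}$ and $Z^{(i-1)}$ differ only in coordinate $i$. Their entries there are conditionally independent of the shared coordinates and have the two laws compared in (4). Once the shared coordinates are frozen, $\hat V/c$ is a member of $\mathfrak F^i$ by (3). So, by (4), the $i$-th summand has absolute value at most $\varepsilon^i+\gamma\delta^ic$.

Take expectations in (8), multiply by $\gamma^t$, and sum over $t\ge0$. All functions are bounded, so the series converge absolutely. The left-hand side becomes the expression inside the absolute value in (7). The right-hand side has absolute value at most $(\varepsilon+\gamma\delta c)/(1-\gamma)$. Taking the infimum over $c$ proves (7). □

### 4.3 Proof of Theorem 1

Fix $s$ and put $x=\phi(s)$. For $(\pi,\hat\pi)=(\pi^*,\hat\pi^*)$, the sum in (7) is nonnegative, by (2) in the approximate model. For $(\pi,\hat\pi)=(\hat\mu\circ\phi,\hat\mu)$, it is zero, because $A_t=\hat\mu(X_t)$ for $t\ge1$. Thus, for every $a$,

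$$
Q^{\pi^*}(s,a)\le\hat Q^{\hat\pi^*}(x,a)+\beta^{\hat\pi^*}_{\mathfrak F},\qquad
Q^{\hat\mu\circ\phi}(s,a)\ge\hat Q^{\hat\mu}(x,a)-\beta^{\hat\mu}_{\mathfrak F}. \tag{9}
$$

Take $a=\pi^*(s)$ in the first inequality and apply (2) to $\hat Q^{\hat\pi^*}$. Take $a=\hat\mu(x)$ in the second. This gives

$$
V^{\pi^*}(s)\le\hat V^{\hat\pi^*}(x)+\beta^{\hat\pi^*}_{\mathfrak F},\qquad
V^{\hat\mu\circ\phi}(s)\ge\hat V^{\hat\mu}(x)-\beta^{\hat\mu}_{\mathfrak F}. \tag{10}
$$

In each of (9) and (10), subtract the second inequality from the first. The differences $Q^{\pi^*}-Q^{\hat\mu\circ\phi}$ and $V^{\pi^*}-V^{\hat\mu\circ\phi}$ are nonnegative because $\pi^*$ is optimal. Taking suprema therefore gives (5) and (6). □

## 5 Conclusions

The sensitivity bound of Sinha and Mahajan is a discounted sum of one-step errors, one for each arm and each time. Adding these errors along a trajectory of the true system proves the bound directly, for every heuristic and with the optimal constant. The form of the action set plays no role in the argument, so the proof also applies to arms with finitely many actions under any fixed constraint on the joint action.

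## A Proof of (2)

This is the policy improvement argument (Howard, 1960). Write $V=V^{\pi^*}$ and $Q=Q^{\pi^*}$, fix $a$, and let $D(s)=\max\{Q(s,a)-V(s),0\}$. Let $\pi$ play $a$ where $D>0$ and agree with $\pi^*$ elsewhere, so that $D(s)=Q(s,\pi(s))-V(s)$. Run $\pi$ from $S_0=s$. By (1),

$$
D(s)\le\sum_{t\ge0}\gamma^t\,\mathbb E[D(S_t)]
=\sum_{t\ge0}\gamma^t\,\mathbb E\big[r(S_t,A_t)+\gamma V(S_{t+1})-V(S_t)\big]
=V^\pi(s)-V(s)\le0 .
$$

Hence $Q(s,a)\le V(s)$. □
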